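# A Resolution Threshold for High Dimensional Semiparametric Regression with Dense Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inference on one coefficient of a high dimensional generalized linear model with an unknown base measure. Ning, Zhao and Liu obtained an asymptotically normal estimator when the coefficient vector and a decorrelating direction are both very sparse. We show that the coefficient vector need not be sparse at all if the response takes enough values. (i) For a response with resolution $K$, we construct a polynomial time estimator with error $n^{-1/2}+k\log d/n+e^{-cK}$, where $k$ is the *smaller* of the sparsities of the coefficient vector and of a local decorrelating direction. It is asymptotically normal when $k\log d=o(\sqrt n)$ and $K\ge C\log n$, which covers continuous responses. (ii) We prove matching lower bounds, up to the constant in the exponent. In particular, for dense coefficients and $d\gg n^2$, the number of response values needed for root-$n$ inference is of order exactly $\log n$. (iii) For an arbitrary base measure and $s$-sparse coefficients, we show that directional likelihood inference is valid when $s\log d=o(\sqrt n)$, with no sparsity of the direction.

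## 1 Introduction

When sampling depends on the outcome, the form of the response distribution is rarely known. Ning, Zhao and Liu (2014), NZL below, handle this with a canonical generalized linear model (GLM) whose base measure is a nuisance parameter. Their main result, Theorem 4.1, gives an asymptotically normal estimator of one coordinate $\alpha^*$ of $\beta^*\in\mathbb R^d$. In its most favorable case it requires

$$s^2\log d=o(\sqrt n)\quad\text{and}\quad s\,s_1\log d=o(\sqrt n), \tag{1.1}$$

where $s=\|\beta^*\|_0$ and $s_1$ is the sparsity of a decorrelating direction $w^*$.

Sparsity of $\beta^*$ appears essential, because the score is nonlinear. Its expansion leaves a term of order $\|\hat\beta-\beta^*\|_2^2$ even when $w^*$ is known. Two examples show why one would like to avoid this term.

**Example 1: Many Weak Effects under Selection Bias.** A quantitative trait depends weakly on a very large number of covariates, and subjects are recruited with a probability that depends on the trait. In the recruited population the regression is nonlinear and the design is not Gaussian. The vector $\beta^*$ cannot be estimated consistently, but we still want a confidence interval for one coefficient.

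**Example 2: Responses on a Finite Scale.** A score may take two values, ten, or several hundred. A rate in terms of $s$, $d$ and $n$ does not distinguish these cases. When $\beta^*$ is dense, the number of values turns out to decide what is possible.

Our first contribution is an estimator of $\alpha^*$ with error of order

$$\frac1{\sqrt n}+\frac{\min(s,s^\circ)\log d}{n}+e^{-cK}. \tag{1.2}$$

Here $s^\circ$ is the sparsity of a local version of $w^*$, and $K$ measures how finely the response fills an interval. For continuous responses, (1.1) is thereby replaced by $\min(s,s^\circ)\log d=o(\sqrt n)$, which allows $s=d$. The design is unknown and need not be Gaussian, and the base measure need not be smooth.

Our second contribution is to show that (1.2) is sharp up to the constant $c$. The last term reflects a real obstruction: with dense coefficients, a small multiple of $\log n$ response values is too few for root-$n$ estimation, and a large multiple is enough. We also show that the passage from $w^*$ to its local version is necessary.

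Our third contribution concerns the original setting of an arbitrary base measure and sparse $\beta^*$. There we weaken (1.1) to $s\log d=o(\sqrt n)$ for the directional likelihood estimator and its likelihood ratio test.

**Comparison with Related Works:** The decorrelated score theory of Ning and Liu (2017) needs both sparsities to be small. Javanmard and Montanari (2014) remove sparsity of the direction in linear models, and Cai, Guo and Ma (2023) do so for binary outcomes, but both need $s\log d=o(\sqrt n)$. Larger $s$ is allowed in the *linear* model by Javanmard and Montanari (2018), and dense coefficients by Bradic, Fan and Zhu (2022), both with Gaussian design; see also Xiong et al. (2026). Liu, Wang and Wang (2023) need only one sparse nuisance parameter for treatment effects and partially linear coefficients, whose estimation bias is a product of two nuisance errors. Shah and Bühlmann (2023) test conditional independence in GLMs without a sparse outcome model. We know of no earlier root-$n$ estimator for the present model with $d\ge n$ and dense coefficients, nor of the threshold $K\asymp\log n$.

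Several ingredients are borrowed. Identity (2.3) below is the estimating equation of time score matching (Choi et al., 2022; Williams et al., 2025), with the response in the role of time. Williams et al. assume uniformly distributed times and sparsity of both vectors. Slicing comes from Li (1991). Obtaining quadrature weights by duality follows Mhaskar, Narcowich and Ward (2001), and Lemma 5.2 is related to Rakhmanov (2007). The balancing step adapts potential based approachability (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2003), with truncation as in Catoni (2012). Online debiasing weights appear in Deshpande et al. (2018).

Section 2 describes the model and Section 3 the procedure. Section 4 states the main results, and Section 5 proves the upper bound. Section 6 treats arbitrary base measures. The appendix contains the other proofs.

**Notation:** We assume $d\ge n$. The data law may change with $n$, so limit statements are uniform over laws satisfying the assumptions. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ the largest absolute entry. We write $v^{\otimes2}=vv^T$, $e_1$ for the first basis vector, and $\rightsquigarrow$ for weak convergence. A constant $C_0\ge1$ is fixed throughout, and $c,C$ are positive constants depending only on $C_0$.

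## 2 The Semiparametric Generalized Linear Model

**Definition 2.1 (Semiparametric GLM).** The data $O_i=(Y_i,X_i)$, $i\le n$, are i.i.d., and

$$\mathbb P(Y\in dy\mid X=x)=\exp\{y\,\beta^{*T}x-b(\beta^{*T}x,f)\}\,f(dy). \tag{2.1}$$

The measure $f$ and the law $P_X$ of $X$ are unknown, and $b$ is the normalizing function. We write $X=(Z,T)$ and $\beta^*=(\alpha^*,\gamma^*)$, with $Z$ and $\alpha^*$ scalar.

NZL eliminate $f$ by the pairwise log-likelihood

$$\ell(\beta)=\binom n2^{-1}\sum_{i<j}\rho(\beta^TW_{ij}),\qquad W_{ij}=(Y_i-Y_j)(X_i-X_j),\quad \rho(t)=-\log(1+e^{-t}).$$

Their direction is $w^*=H_{\gamma\gamma}^{-1}H_{\gamma\alpha}$, where $H=-\mathbb E\nabla^2\ell(\beta^*)$.

We use the responses in one chosen interval. After an affine change of $Y$, which rescales $\beta^*$, this interval is $J=[-1,1]$. For $y\in J$ define the probability measure

$$Q_y(dx)\propto\exp\{y\,\beta^{*T}x-b(\beta^{*T}x,f)\}\,P_X(dx). \tag{2.2}$$

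It is the law of $X$ given $Y=y$, extended to values that $Y$ may not take. Let $\mathbb E_y$, $m(y)$ and $V(y)$ be its expectation, mean and covariance. Differentiation gives $m'(y)=V(y)\beta^*$. With the probability density $\phi(y)=\frac32(1-4y^2)_+$, it follows that

$$\int\phi(y)\,m'(y)\,dy=H^\circ\beta^*,\qquad H^\circ=\int\phi(y)V(y)\,dy. \tag{2.3}$$

This equation is exactly linear in $\beta^*$. The matrix $H^\circ$ is the analogue of $H$ for nearly tied pairs: given responses $y$ and $y'\to y$, the kernel of $H$ has mean asymptotic to $(y-y')^2V(y)/2$.

**Definition 2.2 (Local direction).** Set $w^\circ=(H^\circ_{\gamma\gamma})^{-1}H^\circ_{\gamma\alpha}$, $u^\circ=(H^\circ)^{-1}e_1$ and $s^\circ=\|u^\circ\|_0=1+\|w^\circ\|_0$.

**Definition 2.3 (Resolution).** The response has resolution $K$ if $\mathbb P(Y\in I)\ge|I|/C_0$ for every interval $I\subseteq J$ of length $|I|\ge1/K$.

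### 2.1 Revisit of Example 1: Many Weak Effects under Selection Bias

As NZL observe, selection with probability $g_1(Y)g_2(X)$ preserves (2.1) and $\beta^*$, and replaces $f$ by $g_1f$. All our results therefore apply to the selected sample.

The vector $w^\circ$ is the pooled regression coefficient of $Z$ on $T$ among subjects with equal responses. It can be sparse when $\beta^*$ is dense. For instance, suppose that under $Q_0$ an unknown block of $k$ covariates containing $Z$ is independent of the others. Tilting preserves this independence, so $s^\circ\le k$ for every $\beta^*$.

Similarly, if $\mathbb E_y(Z\mid T)=a(y)+w^TT$ on $J$, then $w^\circ=w$. In particular, if $\alpha^*=0$ and $\mathbb E(Z\mid T)=a+w^TT$, the residual $Z-a-w^TT$ is centered given $(T,Y)$, and $w^\circ=w^*=w$.

### 2.2 Revisit of Example 2: Responses on a Finite Scale

If $Y$ is uniform on the midpoints of $4K$ equal cells of $J$, it has resolution $K$ with $C_0=4$. If the law of $Y$ has a continuous component with density at least $1/C_0$ on $J$, it has every resolution. Additional atoms or singular parts do no harm.

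## 3 Semiparametric Inference

Resolution $K$ implies every smaller resolution, so we replace $K$ by $\min(K,\log^2n)$. Put

$$r=\lfloor K/800\rfloor,\qquad L=\lceil n^{1/3}\rceil,\qquad \lambda=C_1\big(\sqrt{\log d/n}+e^{-c_1K}\big).$$

The constants $c_1,C_1$, and $B,\bar R$ below, depend only on $C_0$. They are chosen in Section 5.

### 3.1 Local Statistical Chromatography

Like NZL, we condition on the responses to remove $f$. Take a subsample of size $n_0=\lfloor n/3\rfloor$. Sort its observations with $Y\in J$ by response, breaking ties by index. Cut them into $G$ consecutive slices of $3L$ observations and discard the remainder. Let $y_g$ be the smallest response in slice $g$.

Let $(a_g)$ and $(c_g)$ be weight vectors of least supremum norm such that, for all polynomials $P$ of degree at most $r$,

$$\frac1G\sum_ga_gP(y_g)=\int\phi P',\qquad \frac1G\sum_gc_gP(y_g)=\int\phi P. \tag{3.1}$$

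These are linear programs. Split each slice into $L$ triples. If the $l$th triple of slice $g$ has covariates $(X,X',X'')$, set

$$h_{gl}=a_gX'',\qquad A_{gl}=\tfrac12c_g(X-X')^{\otimes2}. \tag{3.2}$$

Their averages $\hat h$ and $\hat A$ estimate $H^\circ\beta^*$ and $H^\circ$.

### 3.2 Balancing a Dense Vector

A dense solution of a linear system cannot be estimated, but its population residual can be made small in every coordinate. Let $\theta_0$ be a pilot and $(h_t,A_t)_{t\le N}$ a stream of noisy copies of the system. For each $R\in\{0,\bar R/N,2\bar R/N,\dots,\bar R\}$, start from $S_0=0$ and compute

$$\theta_t=\theta_0+R\,\frac{\sinh S_{t-1}}{\|\sinh S_{t-1}\|_2},\qquad S_t=S_{t-1}+\operatorname{clip}\Big\{\frac\lambda B(h_t-A_t\theta_t)\Big\}. \tag{3.3}$$

Here $\sinh$ and clipping to $[-1,1]$ act coordinatewise, and $0/0=0$. The *balanced vector* $\tilde\theta$ is $N^{-1}\sum_t\theta_t$ for the smallest $R$ with $\|S_N\|_\infty\le6N\lambda^2$.

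### 3.3 Confidence Interval and Hypothesis Test

Apply Section 3.1 separately to three disjoint subsamples.

1. On the first, compute the pilot
$$\hat\beta\in\arg\min\{\|\theta\|_1:\ \|\hat h-\hat A\theta\|_\infty\le\lambda,\ \|\theta\|_2\le C_0\}. \tag{3.4}$$
Define $\hat u$ in the same way, with $e_1$ in place of $\hat h$.

2. On the second, draw $N=\lfloor GL/2\rfloor$ slices uniformly with replacement. At each draw take the first unused triple of that slice, which gives a stream $(h_t,A_t)$. Balance $\hat\beta$ with $(h_t,A_t)$ and $\hat u$ with $(e_1,A_t)$, obtaining $\tilde\beta$ and $\tilde u$.

3. On the third, put $\zeta_{gl}=\tilde u^T(h_{gl}-A_{gl}\tilde\beta)$, with slice averages $\bar\zeta_g$, and set
$$\hat\alpha^\circ=\tilde\beta_1+\frac1{GL}\sum_{g,l}\zeta_{gl},\qquad \widehat{\rm se}^2=\frac1{(GL)^2}\sum_{g,l}(\zeta_{gl}-\bar\zeta_g)^2. \tag{3.5}$$

If a step cannot be carried out, the output is arbitrary. We will see that this has vanishing probability. The confidence interval is $\hat\alpha^\circ\pm\Phi^{-1}(1-\omega/2)\,\widehat{\rm se}$, and $H_0:\alpha^*=\alpha_0$ is rejected when $\alpha_0$ lies outside it. The procedure does not need to know which vector is sparse.

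## 4 Main Results

**Assumption 4.1.** We have $\|\beta^*\|_2\le C_0$. For every $y\in J$, the measure $Q_y$ is well defined, and for every unit vector $v$,

$$\mathbb E_y\exp(|v^TX|/C_0)\le2,\qquad v^TV(y)v\ge1/C_0.$$

These conditions follow from the usual marginal ones. Suppose that $f$ is fixed, $b(\cdot,f)$ is finite on $\mathbb R$, and $f$ has mass on both sides of $J$. Then $y\theta-b(\theta,f)$ is bounded above on $J\times\mathbb R$ and bounded below for $|\theta|\le M$. Let $X$ be sub-exponential with covariance bounded below, and let $\|\beta^*\|_2$ be bounded. Then $dQ_y/dP_X$ is bounded above, and is bounded below on $\{|\beta^{*T}X|\le M\}$. Taking $M$ large and applying Cauchy–Schwarz on the complement gives Assumption 4.1.

**Assumption 4.2.** Let $k=\max\{1,\min(s,s^\circ)\}$. We have $(\log d)^5\le n$ and $k^2\log d=o(n)$. The response has resolution $K\ge C_2\log(2k)$, where $C_2$ is a large constant depending only on $C_0$.

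Nothing is required of the larger of $s$ and $s^\circ$.

**Theorem 4.1.** Under Assumptions 4.1 and 4.2,

$$\hat\alpha^\circ-\alpha^*=\widehat{\rm se}\cdot\xi_n+O_{\mathbb P}\Big(\frac{k\log d}{n}+e^{-c_1K}\Big),\qquad \xi_n\rightsquigarrow N(0,1),$$

and $c\le\sqrt n\,\widehat{\rm se}\le C$ with probability tending to one.

*Proof.* See Section 5. □

**Corollary 4.1.** Let Assumption 4.1 hold and $(\log d)^5\le n$. Suppose that the response has resolution $K\ge C\log n$ and that $\min(s,s^\circ)\log d=o(\sqrt n)$. Then

$$(\hat\alpha^\circ-\alpha^*)/\widehat{\rm se}\rightsquigarrow N(0,1).$$

Hence the interval of Section 3.3 has asymptotic coverage $1-\omega$ and length $O_{\mathbb P}(n^{-1/2})$, and the test has asymptotic level $\omega$.

*Proof.* For $C\ge\max(C_2,1/c_1)$, Assumption 4.2 holds and the remainder is $o_{\mathbb P}(n^{-1/2})$. □

We turn to optimality. Let $\mathcal P_K$ be the set of laws (2.1) with resolution $K$ that satisfy Assumption 4.1. Call $a_n$ a *lower bound* over a class $\mathcal P$ if

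$$\liminf_n\ \inf_{\hat\alpha}\ \sup_{\mathbb P\in\mathcal P}\mathbb P(|\hat\alpha-\alpha^*|\ge a_n)\ge1/2.$$

**Theorem 4.2.** Let $C_0$ exceed a suitable absolute constant, and let $K=K_n\ge1$ be any integers.

(a) Fix $\nu\in(0,1)$, and let $2\le k\le n/\log d$ with $k^2\le d^{1-\nu}$. Then $\nu k\log d/(24n)$ is a lower bound over the laws in $\mathcal P_K$ with $\max(s,s^\circ)\le k$.

(b) If $d/n^2\to\infty$, then $\frac12e^{-96K}$ is a lower bound over the laws in $\mathcal P_K$ with $w^\circ=0$. This remains true when the base measure is known.

(c) If $d/n^2\to\infty$, then a positive absolute constant is a lower bound over the jointly Gaussian laws in $\mathcal P_K$ with $w^*=0$.

*Proof.* See Appendix A.1. □

Part (a) uses the standard construction of Ren et al. (2015) and Cai and Guo (2017), and is included for completeness. Part (b) gives the resolution threshold. Take $w^\circ=0$, $d\gg n^2$ and $(\log d)^5\le n$. Then uniformly consistent estimation is possible if and only if $K\to\infty$. Root-$n$ inference is possible for $K\ge C\log n$ and impossible for $K\le(\log n)/200$. Part (c) shows that no estimator satisfies Theorem 4.1 with $w^*$ in place of $w^\circ$.

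**Remark 4.1 (Scope).** NZL bound the individual covariates and the tails of $Y$. We instead bound moments of all linear combinations, here and in Section 6, and neither set of conditions contains the other. We do not claim that $\hat\alpha^\circ$ has the smallest asymptotic variance, and the numerical constants are not optimized.

## 5 Proof of Theorem 4.1

There are three steps. We show that (3.2) is nearly unbiased for the linear system (2.3), then control the two balanced vectors, and finally analyze (3.5). We write $\mathbb E_Y$ for expectation given all responses. Under it, the retained $X_i$ are independent with laws $Q_{Y_i}$. Truncating $K$ at $\log^2n$ is harmless, since $e^{-c_1\log^2n}=o(1/n)$.

**Step 1: Recover the linear system.** The first lemma shows that $m$ and $V$ are smooth, however rough $f$ is.

**Lemma 5.1.** For unit vectors $u,v$, let $F(y)$ be $u^Tm(y)$ or $u^TV(y)v$. Then $F$ is $C$-Lipschitz on $J$, and some polynomial $P$ of degree at most $r$ satisfies $\sup_J|F-P|\le Ce^{-cr}$.

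*Proof.* Put $\eta=\beta^{*T}X$ and $t_0=1/(2C_0^2)$, so that $\mathbb E_ye^{2t_0|\eta|}\le2$. For $y,y+z\in J$, (2.2) gives

$$\mathbb E_{y+z}\Psi=\mathbb E_y(\Psi e^{z\eta})/\mathbb E_ye^{z\eta}.$$

For complex $|z|<t_0$ we have $|\mathbb E_ye^{z\eta}-1|\le\mathbb E_ye^{t_0|\eta|}-1\le\sqrt2-1$. For $\Psi=u^TX$ or $\Psi=(u^TX)(v^TX)$, the numerator is analytic in $z$ and bounded by Cauchy–Schwarz.

Thus $F$ extends to an analytic function bounded by $C$ on the $t_0$-neighborhood of $J$. This also justifies (2.3). Cauchy's estimate gives the Lipschitz bound. Finally, a function analytic and bounded by $M$ inside the Bernstein ellipse of parameter $\varrho>1$ is within $2M\varrho^{-r}/(\varrho-1)$ of a polynomial of degree $r$ on $J$ (Trefethen, 2013, Theorem 8.2). □

The next lemma will keep the weights bounded as the degree grows.

**Lemma 5.2.** Let $r\ge2$. Divide $J$ into $D=1600r$ equal cells, and let $x_j$ be any point of the $j$th cell. Every polynomial $P$ of degree at most $r$ satisfies

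$$\int_{-1/2}^{1/2}|P|\le\frac4D\sum_{j=1}^D|P(x_j)|.$$

*Proof.* See Appendix B.1. □

**Lemma 5.3.** There is $c_1>0$ such that the following holds with $\epsilon_n=n^{-2/3}+e^{-c_1K}$. On an event determined by the responses, of probability tending to one, (3.1) is solvable, $cn\le GL\le n$, and $\max_g(|a_g|+|c_g|)\le C$. Moreover, for every choice of one triple $l(g)$ in each slice,

$$\Big\|\frac1G\sum_g\mathbb E_Yh_{g,l(g)}-H^\circ\beta^*\Big\|_2+\Big\|\frac1G\sum_g\mathbb E_YA_{g,l(g)}-H^\circ\Big\|_2\le C\epsilon_n. \tag{5.1}$$

*Proof.* We have $r\ge2$ because $C_2$ is large. The cells of Lemma 5.2 have length $2/D\ge1/K$, so each has probability at least $2/(C_0D)$. Since $D\le2\log^2n$, Chernoff's bound shows that, with probability tending to one, each contains at least $n_0/(C_0D)$ responses.

These responses are consecutive order statistics. For large $n$, the number of $y_g$ in each cell is therefore at least

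$$\frac{n_0}{3LC_0D}-2\ \ge\ \frac{n_0}{6LC_0D}\ \ge\ \frac G{2C_0D}.$$

Summing the middle bound over cells gives $GL\ge cn$.

In Lemma 5.2, choose $x_j$ to minimize $|P|$ among the $y_g$ in cell $j$. This yields

$$\int_{-1/2}^{1/2}|P|\le\frac{8C_0}G\sum_g|P(y_g)|.$$

Both $\int\phi P$ and $\int\phi P'=\int_{-1/2}^{1/2}12yP(y)\,dy$ are at most $6\int_{-1/2}^{1/2}|P|$ in absolute value. They are thus linear functionals of $(P(y_g))_g$, of norm at most $48C_0$ with respect to $G^{-1}\|\cdot\|_1$. The Hahn–Banach theorem extends them to $\mathbb R^G$, which gives solutions of (3.1) bounded by $48C_0$.

In each equation of (3.1), both sides are now bounded functionals for the supremum norm on $J$, and they agree on polynomials of degree at most $r$. Lemma 5.1 and (2.3) give, for some $c_1>0$,

$$\Big\|\frac1G\sum_ga_gm(y_g)-H^\circ\beta^*\Big\|_2+\Big\|\frac1G\sum_gc_gV(y_g)-H^\circ\Big\|_2\le Ce^{-c_1K}.$$

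Let $\delta_g$ be the range of the responses in slice $g$, so that $\sum_g\delta_g\le2$. A triple with responses $y,y',y''$ has

$$\mathbb E_Yh_{gl}=a_gm(y''),\qquad \mathbb E_YA_{gl}=\tfrac12c_g\big[V(y)+V(y')+\{m(y)-m(y')\}^{\otimes2}\big].$$

By the Lipschitz bound,

$$\|\mathbb E_Yh_{gl}-a_gm(y_g)\|_2+\|\mathbb E_YA_{gl}-c_gV(y_g)\|_2\le C\delta_g. \tag{5.2}$$

The average of these errors is at most $C/G\le Cn^{-2/3}$. □

From now on we condition on responses for which Lemma 5.3 holds in all three subsamples.

**Step 2: Control $\tilde\beta$ and $\tilde u$.** For independent centered variables and $p\ge2$, Rosenthal's inequality in the form of Pinelis (1994, Theorem 4.1) states that

$$\Big\|\sum_iU_i\Big\|_{L^p}\le C\Big\{\sqrt p\,\Big(\sum_i\mathbb EU_i^2\Big)^{1/2}+p\,\big\|\max_i|U_i|\big\|_{L^p}\Big\}.$$

Note that $\|u^\circ\|_2\le C_0$. Each entry of $A_{gl}$, $h_{gl}-A_{gl}\beta^*$ and $A_{gl}u^\circ$ has $L^p$ norm at most $Cp^2$. Take $p=\log d\ge\log n$. The centered sums then have $L^p$ norm at most $C(\sqrt{np}+p^3)\le C\sqrt{np}$. By Markov's inequality, each exceeds $e^3$ times this bound with probability at most $d^{-3}$.

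A union bound and (5.1) show that, for $C_1$ large and with probability tending to one,

$$\max\big\{\|\hat A-H^\circ\|_\infty,\ \|\hat h-\hat A\beta^*\|_\infty,\ \|e_1-\hat Au^\circ\|_\infty\big\}\le\lambda.$$

So $\beta^*$ and $u^\circ$ are feasible for their programs (3.4).

Let $\theta^*$ be whichever of these two vectors is $k$-sparse, let $\hat\theta$ be its pilot, and put $\Delta=\hat\theta-\theta^*$. From $\|\hat\theta\|_1\le\|\theta^*\|_1$ we get $\|\Delta\|_1\le2\sqrt k\|\Delta\|_2$. Also $\|\hat A\Delta\|_\infty\le2\lambda$, so $\|H^\circ\Delta\|_\infty\le\lambda(2+\|\Delta\|_1)$. Hence

$$\frac{\|\Delta\|_1^2}{4C_0k}\le\Delta^TH^\circ\Delta\le\lambda\|\Delta\|_1(2+\|\Delta\|_1).$$

By Assumption 4.2, with $C_2$ chosen last, $k\lambda\le\min\{1/(16C_0),1/(22B)\}$ for large $n$. It follows that

$$\|\Delta\|_1\le16C_0k\lambda\le1,\qquad\|H^\circ\Delta\|_\infty\le3\lambda. \tag{5.3}$$

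The other pilot may be inconsistent. The following lemma deals with it.

**Lemma 5.4.** Let $N\le d$ and $N\lambda^2\ge\log d$. Let $\psi(\theta)=h-A\theta$ with $A\succeq I/\kappa$, and let $\theta_0$ be fixed with $\kappa\|\psi(\theta_0)\|_2\le\bar R$. Suppose that the stream is adapted to a filtration and that, for all $t,j$ and $\|\theta-\theta_0\|_2\le\bar R$,

$$|\mathbb E_{t-1}(h_t-A_t\theta)_j-\psi_j(\theta)|\le B\lambda,\qquad\mathbb E_{t-1}(h_t-A_t\theta)_j^2\le B^2. \tag{5.4}$$

With probability at least $1-6/d$, the balanced vector exists and satisfies:

(a) $\|\psi(\tilde\theta)\|_\infty\le11B\lambda$;

(b) $\tilde\theta=\theta_0$ if $\|\psi(\theta_0)\|_\infty\le B\lambda$;

(c) $\|\tilde\theta-\theta_0\|_2\le\kappa\|\psi(\theta_0)\|_2+\bar R/N$.

*Proof.* See Appendix B.2. □

We apply the lemma conditionally on the first subsample, with $A=H^\circ$, $\kappa=C_0$, and $h=H^\circ\beta^*$ or $h=e_1$. Since $\|H^\circ\|_2\le2C_0^2$, we may take $\bar R=4C_0^4$. Since $N\ge cn$, we have $N\lambda^2\ge\log d$ for $C_1$ large.

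The chance that some slice is drawn more than $L$ times is at most $Ge^{-L/6}\to0$. For the analysis we may therefore pad slice $g$ with further independent triples from $Q_{y_g}$. Given the past, the next slice is uniform and its first unused triple is independent of the past. Thus (5.1), which also covers the padded triples, gives (5.4) for a large constant $B\ge3$.

With probability tending to one, we conclude that $\|\tilde\beta\|_2+\|\tilde u\|_2\le C$ and

$$\|H^\circ(\tilde\beta-\beta^*)\|_\infty\le11B\lambda,\qquad\|H^\circ(\tilde u-u^\circ)\|_\infty\le11B\lambda. \tag{5.5}$$

By (5.3) and part (b), the pilot of the sparse vector is left unchanged. Pairing its $\ell_1$ bound with the other vector's bound in (5.5) gives

$$|(u^\circ-\tilde u)^TH^\circ(\tilde\beta-\beta^*)|\le Ck\lambda^2\le C\Big(\frac{k\log d}n+e^{-c_1K}\Big). \tag{5.6}$$

Also, (5.5) gives $e_1^TH^\circ\tilde u\ge1/2$, so $\|\tilde u\|_2\ge c$.

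**Step 3: Derive the limiting distribution.** Condition further on $\tilde\beta$ and $\tilde u$. By (5.1), the conditional mean of $\hat\alpha^\circ-\alpha^*$ is

$$e_1^T(\tilde\beta-\beta^*)+\tilde u^TH^\circ(\beta^*-\tilde\beta)+O(\epsilon_n)=(u^\circ-\tilde u)^TH^\circ(\tilde\beta-\beta^*)+O(\epsilon_n). \tag{5.7}$$

No term quadratic in $\tilde\beta-\beta^*$ appears.

The $\zeta_{gl}$ are conditionally independent with bounded fourth moments. Let $v_n$ be their average variance. Since $X''$ is independent of $(X,X')$, we have $\operatorname{Var}\zeta_{gl}\ge a_g^2\|\tilde u\|_2^2/C_0$. Taking $P(y)=y$ in (3.1) gives $G^{-1}\sum_ga_gy_g=1$, and so $G^{-1}\sum_ga_g^2\ge1$. Thus $c\le v_n\le C$. With $\varepsilon_{gl}=\zeta_{gl}-\mathbb E\zeta_{gl}$, the Berry–Esseen theorem yields

$$(GLv_n)^{-1/2}\sum_{g,l}\varepsilon_{gl}\rightsquigarrow N(0,1). \tag{5.8}$$

It remains to estimate $v_n$. By (5.2), $\zeta_{gl}-\bar\zeta_g=\varepsilon_{gl}-\bar\varepsilon_g+O(\delta_g)$. We have $\mathbb E\bar\varepsilon_g^2\le C/L$ and $G^{-1}\sum_g\delta_g^2\le4/G$. Chebyshev's inequality gives $(GL)^{-1}\sum\varepsilon_{gl}^2=v_n+o_{\mathbb P}(1)$. By the triangle inequality, $GL\,\widehat{\rm se}^2=v_n+o_{\mathbb P}(1)$.

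Combining this with (5.6)–(5.8), and absorbing the term $O(n^{-2/3})$ into $\xi_n$, proves Theorem 4.1. □

## 6 Extension to Arbitrary Base Measures

When $\beta^*$ is sparse, no resolution condition is needed. Put $g(O_1)=\mathbb E\{\rho'(\beta^{*T}W_{12})W_{12}\mid O_1\}$ and $\Sigma=\mathbb E\,g^{\otimes2}$.

Fix $n_1\le n/4$. From the first $n_1$ observations compute a pilot $\hat\beta=(\hat\alpha,\hat\gamma)$ and any $\hat u$ with $\|\hat u\|_2\le C_0$. The choice $\hat u=0$ is allowed. From the next $2n_1$ observations form $n_1$ independent copies $W_t$ of $W_{12}$. Balance $\hat u$ using $h_t=e_1$, $A_t=-\rho''(\hat\beta^TW_t)W_t^{\otimes2}$, $\lambda=\sqrt{\log d/n_1}$ and large constants $B,\bar R$. Call the result $\tilde u$.

Compute $\ell$ from the remaining $n'=n-3n_1$ observations, and define the directional likelihood

$$\hat\ell(\alpha)=\ell\big(\hat\beta+(\alpha-\hat\alpha)\tilde u/\hat q\big),\qquad\hat q=-\tilde u^T\nabla^2\ell(\hat\beta)\tilde u.$$

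Let $\hat\alpha^P$ maximize $\hat\ell$, and set $\Lambda_n=2n'\{\hat\ell(\hat\alpha^P)-\hat\ell(\alpha_0)\}$. With $M_{ij}=\rho'(\hat\beta^TW_{ij})\,\tilde u^TW_{ij}$, the variance estimator is

$$\hat v=\frac4{n'}\sum_i\Big(\frac1{n'-1}\sum_{j\ne i}M_{ij}\Big)^2.$$

**Assumption 6.1.** For unit vectors $v$, $\mathbb E(v^TW_{12})^4\le C_0$. The smallest eigenvalues of $H$ and $\Sigma$ are at least $1/C_0$. As in Assumption 4.4 of NZL, with $s\ge1$,

$$\|\hat\beta-\beta^*\|_2=O_{\mathbb P}\big(\sqrt{s\log d/n_1}\big),\qquad\|\hat\beta-\beta^*\|_1=O_{\mathbb P}\big(s\sqrt{\log d/n_1}\big).$$

**Theorem 6.1.** Let Assumption 6.1 hold and $s\log d/n_1=o(n^{-1/2})$. Then $c\le\hat v\le C$ with probability tending to one, and

$$\sqrt{n'/\hat v}\,(\hat\alpha^P-\alpha^*)\rightsquigarrow N(0,1).$$

If $\alpha^*=\alpha_0$, then $\hat q\Lambda_n/\hat v\rightsquigarrow\chi_1^2$. If $\|\hat u-H^{-1}e_1\|_2=o_{\mathbb P}(1)$, then $\hat v=4(H^{-1}\Sigma H^{-1})_{11}+o_{\mathbb P}(1)$, which is the asymptotic variance in Theorem 4.1 of NZL.

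*Proof.* See Appendix A.2. □

For $n_1=\lfloor n/4\rfloor$ the scaling condition is $s\log d=o(\sqrt n)$. Whenever this holds, one can also take $n_1=o(n)$, so that splitting costs nothing asymptotically. Under (1.1), the choice $n_1=\lceil n^{3/4}\sqrt{\log d}\rceil$ works.

# Appendix

## A Proofs of Remaining Results

### A.1 Proof of Theorem 4.2

All three parts use one comparison. Let $(Y_i,Z_i,\mu_i)$ be i.i.d., let $\Gamma_i\sim N(0,I_{d-1})$, and draw $v$ from a prior, all independently. Let $P_1$ be the law of the sample when $T_i=\mu_iv+\Gamma_i$, and $P_0$ its law when $T_i=\Gamma_i$. Given all $(Y_i,Z_i,\mu_i)$, Gaussian integration shows that the chi-squared divergence equals

$$\mathbb E_{v,v'}\exp\big(\|\mu\|_2^2\,v^Tv'\big)-1, \tag{A.1}$$

where $v'$ is an independent copy of $v$. If (A.1) tends to zero in probability, then $\|P_1-P_0\|_{\rm TV}\to0$. If two mixtures merge in total variation and their values of $\alpha^*$ differ by at least $2a_n$, then $a_n$ is a lower bound, by Le Cam's argument.

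In (b) and (c), $v$ is uniform on $\{\pm(d-1)^{-1/2}\}^{d-1}$ and $\mathbb E\mu_i^2\le C$. Then (A.1) equals

$$\cosh^{d-1}\!\Big(\frac{\|\mu\|_2^2}{d-1}\Big)-1\le\exp\Big(\frac{\|\mu\|_2^4}{2(d-1)}\Big)-1=o_{\mathbb P}(1), \tag{A.2}$$

because $\|\mu\|_2^2=O_{\mathbb P}(n)$ and $d/n^2\to\infty$.

**Part (a).** Let $Y,Z$ be independent standard normal variables and $\mu=Y+Z$. Take $k-1$ disjoint blocks of coordinates, each of size $\lfloor(d-1)/(k-1)\rfloor\ge d/(2k)$. Let $v$ have one uniformly placed entry $\tau$ in each block, where $\tau^2=\nu\log d/(6n)$, and zeros elsewhere. Then $\|v\|_2\le1$.

The joint density is proportional to $\exp\{-\frac12(y^2+z^2+\|t-(y+z)v\|_2^2)\}$. Reading off its cross terms gives

$$\beta^*=(-\|v\|_2^2,\ v),\qquad u^\circ=(1+\|v\|_2^2,\ -v).$$

Both are $k$-sparse. These laws and $P_0$ lie in $\mathcal P_K$, and $\alpha^*=0$ under $P_0$.

With probability tending to one, $\|\mu\|_2^2\le3n$. On this event (A.1) is at most $(1+2kd^{\nu/2-1})^k-1\to0$. The separation is $(k-1)\tau^2\ge\nu k\log d/(12n)$.

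**Part (b).** We construct laws in which $\mathbb E_yZ$ vanishes at every support point of $Y$, but not between them. Let $Y$ be uniform on the midpoints $y_1,\dots,y_q$ of $q=4K$ equal cells of $J$. Put $p=2q+1$ and expand

$$P(y)=y\prod_{j=1}^q(y-y_j)^2=\sum_{j=0}^p\pi_j(3-y)^{p-j}.$$

Each linear factor has the form $(3-x)-(3-y)$ with $|x|\le1$, so $\sum_j|\pi_j|\le5^p$. Therefore the function

$$\varphi(x)=\frac{e^{-x}}{2\cdot5^p}\sum_{j=0}^p\pi_j\frac{x^j}{j!},\qquad x\ge0,$$

satisfies $|\varphi|\le1/2$.

For $y\in J$, define the law of $X$ given $Y=y$ as follows. Draw $U$ from the exponential law with rate $2-y$. Draw $Z\in\{-1,1\}$ with $\mathbb E(Z\mid U)=\varphi(U)$. For a constant $\alpha$ chosen below, set

$$T=(U-\alpha Z+y)v+\Gamma.$$

Since $\|v\|_2=1$, the density of $(U,Z,T)$ at $(x,z,t)$ is a constant multiple of

$$(2-y)e^{-y^2/2}\cdot e^{y(\alpha z+v^Tt)}\cdot e^{-2x}\{1+z\varphi(x)\}\,e^{-\|t-(x-\alpha z)v\|_2^2/2}.$$

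Integrating out $x$ shows that (2.1) holds with $\beta^*=(\alpha,v)$ and $f(dy)=(2-y)e^{-y^2/2}P_Y(dy)$. It also shows that the law just described is $Q_y$ for every $y\in J$.

Termwise integration gives

$$m_1(y)=\mathbb E_yZ=\frac{(2-y)P(y)}{2\cdot5^p(3-y)^{p+1}}.$$

This vanishes at each $y_j$. Hence the observed $Z$ is a uniform sign independent of $Y$.

The laws of $(U,Z)$ form an exponential family in $y$ with statistic $U$, so $\operatorname{Cov}_y(Z,U)=m_1'(y)$. Consequently $\operatorname{Cov}_y(T,Z)=\{m_1'-\alpha(1-m_1^2)\}v$. We obtain $w^\circ=0$ by choosing

$$\alpha=\frac{\int\phi\,m_1'}{\int\phi\,(1-m_1^2)}.$$

The denominator lies in $[3/4,1]$. The numerator equals $\int_{-1/2}^{1/2}12y\,m_1(y)\,dy$, which is at most $3/2$ and has a nonnegative integrand. Thus $\alpha\le2$ and

$$\alpha\ge\frac1{8\cdot20^p}\int_{-1/2}^{1/2}12y^2\prod_j(y-y_j)^2\,dy.$$

The function $12y^2$ is a probability density on $[-1/2,1/2]$ bounded by 3. Under it, $\log|y-y_j|$ has mean at least $-3\int_{-1}^1\log(1/|x|)\,dx=-6$. Jensen's inequality now gives

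$$\alpha\ge\tfrac18\,20^{-(2q+1)}e^{-12q}\ge e^{-24q}=e^{-96K}.$$

We check Assumption 4.1. We have $\|\beta^*\|_2\le\sqrt5$, and the exponential moment bound holds because $U$ has rate at least one. Under $Q_y$, the standard deviation of $aZ+x^TT$ is at least $\|x\|_2$, and also at least $\frac{\sqrt3}2|a|-3\|x\|_2$. So $V(y)$ is bounded below by an absolute constant.

Finally, repeat the construction with $\varphi\equiv0$. This gives $\alpha=0$ and $w^\circ=0$, with the same $f$ and the same law of $(Y,Z)$. By (A.2) with $\mu=U-\alpha Z+Y$, both mixtures approach the same $P_0$. This proves (b).

**Part (c).** Let $Y,\varepsilon$ be independent standard normal variables and $Z=Y+\varepsilon$. Under $P_0$ we have $\beta^*=(1,0)$, and $w^*=0$ by independence.

Under $P_1$ take $\mu=(1-\alpha)Z+Y$. The cross terms of the density give $\beta^*=(\alpha,v)$. The index $\eta=\beta^{*T}X=2Y+\varepsilon+v^T\Gamma$ does not depend on $\alpha$. Moreover, $Z-\eta/2\sim N(0,1/2)$ is independent of $(Y,\eta)$.

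Let a dot denote the difference between two independent copies, and set

$$\Omega=\frac{\dot Y^2}{4\cosh^2(\dot Y\dot\eta/2)},\qquad\vartheta=\frac{\mathbb E(\Omega\dot\eta^2)}{\mathbb E\Omega}.$$

We have $H=\mathbb E(\Omega\dot X^{\otimes2})$. The part of $T$ orthogonal to $v$ is centered and independent of everything else, so

$$H_{\gamma\alpha}=\mathbb E\{\Omega\dot Z(\dot\eta-\alpha\dot Z)\}\,v=\mathbb E\Omega\cdot\{\vartheta/2-\alpha(\vartheta/4+1)\}\,v.$$

Thus $w^*=0$ for $\alpha=2\vartheta/(\vartheta+4)$.

Given $\dot Y=t$, the variable $\dot\eta$ is $N(2t,4)$. After weighting by $\Omega$ and symmetrizing, its density is proportional to $e^{-x^2/8}/\cosh(tx/2)$. For $t\ne0$, this is the $N(0,4)$ density times a strictly decreasing function of $|x|$, so its second moment is less than 4. Hence $0<\vartheta<4$, and $\alpha$ is an absolute constant in $(0,1)$.

These Gaussian laws lie in $\mathcal P_K$. By (A.2), $(1-\alpha)/2$ is a lower bound. □

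### A.2 Proof of Theorem 6.1

Put $\Delta=\hat\beta-\beta^*$ and $H(\beta)=-\mathbb E\{\rho''(\beta^TW_{12})W_{12}^{\otimes2}\}$. The first three derivatives of $\rho$ are bounded by one, so Hölder's inequality gives $\|H(\hat\beta)-H\|_2\le C\|\Delta\|_2=o_{\mathbb P}(1)$.

Given the pilots, Lemma 5.4 applies with $h=e_1$, $A=H(\hat\beta)$ and $\kappa=2C_0$. With probability tending to one, it yields

$$\|e_1-H(\hat\beta)\tilde u\|_\infty\le C\lambda,\qquad c\le\|\tilde u\|_2\le C.$$

Condition on $\hat\beta$ and $\tilde u$, and define $\check\alpha=\hat\alpha+\tilde u^T\nabla\ell(\hat\beta)$. The pairwise score has mean zero at $\beta^*$ (NZL, proof of Lemma 5.2). Expanding its mean around $\hat\beta$ gives $\mathbb EM_{12}=-\tilde u^TH(\hat\beta)\Delta+O(\|\Delta\|_2^2)$. Therefore

$$\mathbb E\check\alpha-\alpha^*=\{e_1-H(\hat\beta)\tilde u\}^T\Delta+O(\|\Delta\|_2^2)=O_{\mathbb P}(s\log d/n_1)=o_{\mathbb P}(n^{-1/2}).$$

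The kernel $M_{12}$ has a bounded fourth moment. With $M_i=\mathbb E(M_{ij}\mid O_i)$, Hoeffding's decomposition gives

$$\check\alpha-\mathbb E\check\alpha=\frac2{n'}\sum_i(M_i-\mathbb EM_i)+O_{\mathbb P}(1/n).$$

Also $\|M_i-\tilde u^Tg(O_i)\|_{L^2}\le C\|\Delta\|_2$. By Lyapunov's theorem, $\sqrt{n'}(\check\alpha-\alpha^*)/(4\tilde u^T\Sigma\tilde u)^{1/2}\rightsquigarrow N(0,1)$.

The inner average in $\hat v$ differs from $M_i$ by $O(n^{-1/2})$ in $L^2$. Chebyshev's inequality then gives $\hat v=4\tilde u^T\Sigma\tilde u+o_{\mathbb P}(1)$, and likewise $\hat q=\tilde u^TH\tilde u+o_{\mathbb P}(1)$. Both lie in $[c,C]$ with probability tending to one.

Since $\sup|\hat\ell'''|\le\hat q^{-3}\binom{n'}2^{-1}\sum|\tilde u^TW_{ij}|^3=O_{\mathbb P}(1)$, we have, uniformly in $\alpha$,

$$\hat\ell'(\alpha)=(\check\alpha-\alpha)/\hat q+O_{\mathbb P}(1)\,(\alpha-\hat\alpha)^2.$$

Now $|\hat\alpha-\alpha^*|=o_{\mathbb P}(n^{-1/4})$. The last term is therefore $o_{\mathbb P}(n^{-1/2})$ whenever $|\alpha-\alpha^*|=O_{\mathbb P}(n^{-1/2})$. Evaluating at $\check\alpha\pm tn^{-1/2}$ for fixed $t>0$ and using concavity gives $\hat\alpha^P=\check\alpha+o_{\mathbb P}(n^{-1/2})$. Integrating gives $\Lambda_n=n'(\check\alpha-\alpha^*)^2/\hat q+o_{\mathbb P}(1)$ under the null. Both limit laws follow.

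Finally, if $\hat u$ is consistent, Lemma 5.4(c) gives $\|\tilde u-H^{-1}e_1\|_2=o_{\mathbb P}(1)$. This identifies the limit of $\hat v$. □

## B Proofs of Lemmas 5.2 and 5.4

### B.1 Proof of Lemma 5.2

Let $I=\int_{-1/2}^{1/2}|P|$, and expand $P(y)=\sum_{j\le r}p_j\mathcal L_j(2y)$ in Legendre polynomials. Orthogonality gives $|p_j|\le(2j+1)I$. Laplace's integral formula gives $|\mathcal L_j(z)|\le(|z|+|z^2-1|^{1/2})^j\le9^j$ for $|z|\le4$. Hence $|P(z)|\le(r+1)^29^rI\le36^rI$ for $|z|\le2$. By Cauchy's estimate,

$$\sup_J|P^{(j)}|\le r^j36^rI,\qquad j\le r.$$

We use Ehrenpreis's cutoff. Let $\chi$ be the indicator of $[-3/4,3/4]$ convolved with $r$ uniform densities on $[-1/(4r),1/(4r)]$. Then $0\le\chi\le1$, $\chi=1$ on $[-1/2,1/2]$, and $\chi=0$ outside $J$. The derivative of each uniform density has total variation $4r$, so $|\chi^{(j)}|\le(4r)^j$ for $j\le r$.

Set $F=\chi P$, so that $I\le\|F\|_{L^1}$. Leibniz's rule gives $\|F^{(r)}\|_{L^1}\le2(180r)^r\|F\|_{L^1}$. The Kolmogorov–Stein inequality on $\mathbb R$ (Stein, 1957) states that

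$$\|F'\|_{L^1}\le\frac\pi2\,\|F\|_{L^1}^{1-1/r}\,\|F^{(r)}\|_{L^1}^{1/r}.$$

Since $r\ge2$, we obtain $\|F'\|_{L^1}\le400r\|F\|_{L^1}$.

On the $j$th cell, $|F|$ is at most $|P(x_j)|$ plus the integral of $|F'|$ over that cell. Integrating and summing,

$$\|F\|_{L^1}\le\frac2D\sum_j|P(x_j)|+\frac2D\|F'\|_{L^1}\le\frac2D\sum_j|P(x_j)|+\frac12\|F\|_{L^1}.$$

Rearranging proves the lemma. □

### B.2 Proof of Lemma 5.4

Fix $R$, and write $\bar\theta=N^{-1}\sum_t\theta_t$. For every real $x$ we have $e^{\pm\operatorname{clip}x}\le1\pm x+x^2$. So (5.4) gives

$$\mathbb E_{t-1}e^{\pm(S_{tj}-S_{t-1,j})}\le1\pm\frac\lambda B\psi_j(\theta_t)+2\lambda^2. \tag{B.1}$$

Hence $\exp[\pm\{S_{tj}-\frac\lambda B\sum_{i\le t}\psi_j(\theta_i)\}-2t\lambda^2]$ are supermartingales. Since $\psi$ is affine, Markov's inequality and a union bound show that

$$\Big\|S_N-\frac{N\lambda}B\psi(\bar\theta)\Big\|_\infty\le5N\lambda^2 \tag{B.2}$$

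holds for all $N+1$ radii, except with probability at most $2d(N+1)e^{-3N\lambda^2}\le4/d$.

Next let $R$ be the smallest grid value that is at least $\kappa\|\psi(\theta_0)\|_2$. With $v_t=\sinh S_{t-1}$, the choice of $\theta_t$ in (3.3) gives

$$v_t^T\psi(\theta_t)\le\|v_t\|_2\{\|\psi(\theta_0)\|_2-R/\kappa\}\le0.$$

By (B.1), the potential $\Pi_t=\sum_j\cosh S_{tj}$ satisfies

$$\mathbb E_{t-1}\Pi_t\le(1+2\lambda^2)\Pi_{t-1}+\frac\lambda Bv_t^T\psi(\theta_t)\le(1+2\lambda^2)\Pi_{t-1}.$$

So $\mathbb E\Pi_N\le de^{2N\lambda^2}$, and $\mathbb P(\|S_N\|_\infty>6N\lambda^2)\le2de^{-4N\lambda^2}\le2/d$.

Outside the two exceptional events this radius is accepted. Since $\|\bar\theta-\theta_0\|_2\le R$ for every radius, existence and (c) follow. For any accepted radius, (B.2) gives (a). If $\|\psi(\theta_0)\|_\infty\le B\lambda$, then (B.2) shows that $R=0$ is accepted, which gives (b). □
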